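# Finite de Finetti Theorems for Linear Models: A Short Proof by Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diaconis, Eaton and Lauritzen bounded the distance between a projection of an orthogonally invariant law and a mixture of normal linear models. Their theorems rest on a variation distance bound between an $r\times s$ block of a uniform $n\times n$ orthogonal matrix and a normal matrix, valid for $n>r+s+2$. We give a short, self-contained proof of that bound and of their main theorem on linear models, with no loss in the constants or in the range of dimensions. For $n\ge r+s+4$, the Fisher information of the block is found exactly from two moments of a ratio of chi-squares. No normalizing constant, eigenvalue density or asymptotic expansion is needed. The same proof gives an explicit bound which tends to zero whenever $rs=o(n)$.

## 1. Introduction

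A finite de Finetti theorem says that a small part of a symmetric array is nearly a mixture of standard models, and says how nearly. Diaconis, Eaton and Lauritzen (1990), cited below as DEL, proved such theorems for normal linear models. The symmetry argument in their paper is brief. The labor lies in one estimate for random orthogonal matrices, and the purpose of this note is to replace that estimate by a short exact calculation.

Throughout, $\mathcal L(\cdot)$ denotes a law, $|\cdot|$ is the Euclidean norm, and $\|P_1-P_2\|=2\sup_E|P_1(E)-P_2(E)|$. The bounds of DEL involve

$$B(r,s;n)=2\left[\Big(1-\frac{r+s+2}{n}\Big)^{-t^2/2}-1\right],\qquad t=\min(r,s),$$

which is read as $+\infty$ when $n=r+s+2$.

**Example 1.1.** Let $M\subset\mathbb R^n$ be a subspace of dimension $m<n$, such as the column space of a design matrix. Write $Q$ for the orthogonal projection onto $M^\perp$, and $O_n(M)$ for the group of orthogonal matrices that fix $M$ pointwise. Every mixture of the laws $N(\mu,\sigma^2I_n)$, $\mu\in M$, is invariant under $O_n(M)$. The main theorem of DEL (their Theorem 3.1, written here in orthonormal coordinates) is an approximate converse.

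**Theorem 1.1 (DEL).** *Suppose the law of $Y\in\mathbb R^n$ is $O_n(M)$ invariant. There is a probability $\zeta$ on $M\times[0,\infty)$ with the following property. If $k+3\le n-m$, and $\pi$ is a $k\times n$ matrix with $\pi\pi'=I_k$ and $\pi Q\pi'$ nonsingular, then*

$$\Big\|\mathcal L(\pi Y)-\int N(\pi\mu,\sigma^2I_k)\,\zeta(d\mu,d\sigma)\Big\|\le B(k,1;n-m)+2\big[(\det\pi Q\pi')^{-1/2}-1\big].$$

To state the estimate behind this theorem and its multivariate versions, let $\Delta$ be the upper left $r\times s$ block of a matrix uniform on the orthogonal group $O_n$. Let $Z$ be an $r\times s$ matrix of independent standard normals, and put

$$\delta(r,s;n)=\|\mathcal L(\sqrt n\,\Delta)-\mathcal L(Z)\|.$$

**Theorem 1.2.** *Let $r,s\ge1$.*

*(i) If $n\ge r+s+4$, then*

$$\delta(r,s;n)^2\le\frac{rs\,(rs+r+s+3)}{2n\,(n-r-s-3)}.$$

*(ii) If $n>r+s+2$, then $\delta(r,s;n)\le B(r,s;n)$. This remains true when $t^2/2$ is lowered to $t/2$ in the definition of $B$.*

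Part (ii) contains Proposition A.4 of DEL and follows from part (i) by arithmetic. Part (i) gives $\delta\le\sqrt6\,rs/n$ when $n\ge2(r+s+3)$. It therefore handles square blocks of side $o(n^{1/2})$, where $B$ requires side $o(n^{1/3})$.

The proof has two ingredients. First, variation distance from the normal is controlled by Fisher information, whose integrand $|\nabla\log f|^2$ does not involve the normalizing constant of $f$. Second, Fisher information is a sum over columns, and the columns of $\Delta$ contribute equally. So only the last column has to be examined. Given the others, it is a linear image of a uniform point on a sphere.

Section 2 proves the first ingredient and applies it to the sphere. Section 3 derives the de Finetti theorems. Appendix A passes from one column to $s$ columns and completes the proof of Theorem 1.2. It depends only on Section 2.

### 1.1 Historical Notes

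The case $s=1$ goes back to Diaconis and Freedman (1987). For general $s$, DEL begin with Khatri's (1970) density for $\Delta$, including its constant. They pass to the Wishart and matrix beta densities and maximize the ratio of the two. They then estimate a product of gamma functions when $r$ is even, and reduce odd $r$ to even $r$.

Jiang (2006) proved that $\delta\to0$ for $r,s=o(\sqrt n)$. Jiang and Ma (2019) and Stewart (2020) extended this to $rs=o(n)$, and Jiang and Ma showed that convergence fails when $rs/n$ has a finite positive limit. Their upper bound uses relative entropy, a Stirling expansion of the constant, and moments of the entries up to degree six. Stewart uses covariances of traces of powers of Wishart matrices. These results are asymptotic.

For unitary blocks, Zhao (2026) obtains an explicit finite bound from the exact density ratio, a second order bound on the log determinant, and Pinsker's inequality. For the circular orthogonal ensemble, Shou, Miller and Galitski (2025) avoid evaluating the normalizing constant by estimating it in a separate argument.

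The closest work to ours is Chen, Ma, Xie and Yao (2025). They study the relative Fisher information of $\sqrt n\,\Delta$ and point out that it dominates relative entropy, so the use of Fisher information for these blocks is due to them. They find its leading term through the Jacobi eigenvalue density, a bidiagonal matrix model and several pages of expansions. Our contribution is the reduction to one column, which gives the exact formula (A.4) in a few lines, and the observation that this formula yields the finite bounds of DEL in full.

The other ingredients are known, and are proved here for completeness. Bounding Hellinger distance by a Poincaré inequality appears in Johnson and Barron (2004). The Hermite proof of the Gaussian Poincaré inequality is in Chernoff (1981), and the gain of a factor two for even functions is used by Cordero-Erausquin, Fradelizi and Maurey (2004). Treating a matrix ball one column at a time is a classical device; see Hua (1963). The averaging argument of Section 3 is that of DEL.

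## 2. A General Inequality

For a random vector $X$ with density $f$, the *score* is $\nabla\log f(X)$ and the *Fisher information* is $J(X)=E|\nabla\log f(X)|^2$. Note that $J(cX)=J(X)/c^2$. We begin with the example on which the later calculations rest.

**Example 2.1.** Let $a\ge3$ be an integer, and let $v$ consist of the first $r$ coordinates of a uniform unit vector in $\mathbb R^{r+a+2}$. Such a unit vector is a standard normal vector divided by its length. Hence

$$F=\frac{|v|^2}{1-|v|^2}$$

is a ratio $\chi^2_r/\chi^2_{a+2}$ of independent chi-squares, and

$$EF=\frac ra,\qquad EF^2=\frac{r(r+2)}{a(a-2)}.\tag{2.1}$$

The law of $v$ is rotation invariant and $|v|^2$ is $\mathrm{Beta}(r/2,\,a/2+1)$. By polar coordinates, $v$ has density proportional to $(1-|v|^2)^{a/2}$ on the unit ball. Its score is $-av/(1-|v|^2)$, so

$$J(v)=a^2E(F+F^2)=\frac{ra(a+r)}{a-2}.\tag{2.2}$$

The next result turns such a formula into a variation distance bound.

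**Proposition 2.1.** *Let $X\in\mathbb R^d$ have a continuous even density $f$, which is positive and smooth on a bounded open convex set $K$ and zero elsewhere. If $E|X|^2=d$ and $J(X)<\infty$, then*

$$\|\mathcal L(X)-N(0,I_d)\|^2\le\tfrac12\,[J(X)-d].$$

**Proof.** Let $\varphi$ be the standard normal density and set $u=\sqrt{f/\varphi}$. Since $J(X)<\infty$, the gradients of $f$ and $u$ are integrable on $K$. A coordinate line that meets $K$ does so in an interval, at whose ends $f$ and $u$ vanish. We may therefore integrate by parts without boundary terms. In particular $\int x\cdot\nabla f=-d$, and

$$4\int|\nabla u|^2\varphi=E|\nabla\log f(X)+X|^2=J(X)-d.$$

Let $h_\alpha$, $\alpha\in\{0,1,\dots\}^d$, be the orthonormal Hermite basis of $L^2(\varphi)$. Write $|\alpha|=\sum\alpha_i$ and $u_\alpha=\int uh_\alpha\varphi$. The identity $-\partial_i(h_\alpha\varphi)=\sqrt{\alpha_i+1}\,h_{\alpha+e_i}\varphi$ shows that $\partial_iu$ has coefficients $\sqrt{\alpha_i+1}\,u_{\alpha+e_i}$. Also $\int u^2\varphi=1$, and $u_\alpha=0$ for $|\alpha|=1$ because $u$ is even. Parseval's identity gives

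$$1-u_0^2=\sum_{|\alpha|\ge2}u_\alpha^2\le\frac12\sum_\alpha|\alpha|\,u_\alpha^2=\frac12\int|\nabla u|^2\varphi=\frac{J(X)-d}{8}.$$

The variation distance equals $\int|u^2-1|\varphi$. By the Cauchy–Schwarz inequality, its square is at most

$$\int(u-1)^2\varphi\int(u+1)^2\varphi=4(1-u_0^2).\qquad\square$$

**Example 2.1 continued.** Take $n=r+a+2$ and $X=\sqrt n\,v$. Proposition 2.1 and (2.2) give, for $n\ge r+5$,

$$\delta(r,1;n)^2\le\frac r2\left[\frac{(n-r-2)(n-2)}{n(n-r-4)}-1\right]=\frac{r(r+2)}{n(n-r-4)}.\tag{2.3}$$

This is Theorem 1.2(i) for $s=1$, the only case that univariate models require.

## 3. Linear Models

Univariate and multivariate models can be treated together. Keep $M$ and $Q$ as in Example 1.1, and put $\ell=n-m$. For an $n\times p$ matrix $y$, the fitted mean and the residual covariance are

$$\mu(y)=(I-Q)y,\qquad\Sigma(y)=\ell^{-1}y'Qy.$$

We write $N(\xi,I_k\otimes\Sigma)$ for the law of $\xi+Z\Sigma^{1/2}$, where $Z$ is a $k\times p$ matrix of independent standard normals.

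**Theorem 3.1.** *Let $p\le\ell$, and let $Y$ be a random $n\times p$ matrix with $\mathcal L(gY)=\mathcal L(Y)$ for all $g\in O_n(M)$. Let $\zeta$ be the law of $(\mu(Y),\Sigma(Y))$. For every $k\times n$ matrix $\pi$ with $\pi\pi'=I_k$ and $A=\pi Q\pi'$ nonsingular,*

$$\Big\|\mathcal L(\pi Y)-\int N(\pi\mu,I_k\otimes\Sigma)\,\zeta(d\mu,d\Sigma)\Big\|\le\delta(k,p;\ell)+2\big[1-(\det A)^{p/2}\big].$$

**Proof.** Let the columns of the $n\times\ell$ matrix $H$ be an orthonormal basis of $M^\perp$. Let $U$ be uniform on $O_\ell$ and independent of $Y$. Then $g=I-Q+HUH'$ lies in $O_n(M)$, so $\pi gY$ has the law of $\pi Y$.

Condition on $Y=y$, and write $\mu=\mu(y)$, $\Sigma=\Sigma(y)$. The polar decomposition gives

$$\pi H=A^{1/2}R,\qquad H'y=\sqrt\ell\,S\,\Sigma^{1/2},\qquad RR'=I_k,\quad S'S=I_p.$$

Therefore

$$\pi gy=\pi\mu+A^{1/2}\big(\sqrt\ell\,RUS\big)\Sigma^{1/2}.$$

By invariance, $RUS$ has the law of the $k\times p$ corner of $U$. Replacing $\sqrt\ell\,RUS$ by $Z$ thus changes the law of $\pi gy$ by at most $\delta(k,p;\ell)$.

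Since $A\le I_k$, the density of $Z$ is everywhere at least $(\det A)^{p/2}$ times that of $A^{1/2}Z$. Replacing $A^{1/2}Z$ by $Z$ thus changes the law by at most $2[1-(\det A)^{p/2}]$. The resulting law is $N(\pi\mu,I_k\otimes\Sigma)$. Averaging over $y$ finishes the proof. $\square$

**Proof of Theorem 1.1.** Take $p=1$ in Theorem 3.1. Apply Theorem 1.2(ii) to the first term and $1-x\le x^{-1}-1$ to the second. When $k+3=n-m$ the asserted bound is infinite. $\square$

**Example 3.1: Simple regression.** Let $p=1$ and $\pi=(I_k,0)$. Let $M$ be spanned by the columns of the matrix $D$ with rows $(1,x_i)$, and suppose $x_{k+1},\dots,x_n$ are not all equal. Split $D$ into its first $k$ rows $D_1$ and its remaining rows $D_2$. Then

$$\det A=\det\big(I_k-D_1(D'D)^{-1}D_1'\big)=\frac{\det D_2'D_2}{\det D'D}=\frac{(n-k)\sum_{i>k}(x_i-\tilde x)^2}{n\sum_{i\le n}(x_i-\bar x)^2},$$

where $\bar x$ is the mean of all the $x_i$ and $\tilde x$ is the mean of the last $n-k$. By (2.3), $\delta(k,1;n-2)\le3k/n$ when $n\ge12k$. Otherwise $\delta\le2\le24k/n$. This gives the regression theorem stated in the introduction of DEL.

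**Example 3.2: Multivariate samples.** Let $\pi=(I_k,0)$. If $M=\{0\}$, then $A=I_k$, and the error is at most $B(k,p;n)$ for $k+p+2<n$. If $M$ is spanned by the vector of ones, then $\det A=1-k/n$. For $k+p+2<n-1$ the error is then at most

$$B(k,p;n-1)+2\big[1-(1-k/n)^{p/2}\big].$$

These bounds give the finite forms of the theorems of Dawid and Smith, which are Theorems 2.2, 4.1 and 4.2 of DEL.

**Remark 3.1.** DEL also treat random effects and patterned covariances. Those applications combine their block bound with further arguments specific to each model, which are not revisited here. Theorem 1.2(ii) can replace the block bound wherever it is used.

## Appendix A

Here Theorem 1.2 is proved for all $s$.

### A.1: The Fisher Information of a Block

Assume $n\ge r+s+4$. Put $a_j=n-r-j-1$ and $a=a_s$, so that $a\ge3$. Let $U$ be uniform on $O_n$, let $y_1,\dots,y_s$ be the columns of its block $\Delta$, and set

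$$C_0=I_r,\qquad C_j=I_r-y_1y_1'-\dots-y_jy_j'.$$

Given the first $j-1$ columns of $U$, the next column is $H\theta$. Here the columns of $H$ are an orthonormal basis of the orthogonal complement of the given ones, and $\theta$ is a uniform unit vector in $\mathbb R^{n-j+1}$. The top $r$ rows $H_1$ of $H$ satisfy $H_1H_1'=C_{j-1}$. If $C_{j-1}$ is positive definite, then $C_{j-1}^{-1/2}H_1$ has orthonormal rows. With $v_j=C_{j-1}^{-1/2}H_1\theta$, we obtain

$$y_j=C_{j-1}^{1/2}v_j,\qquad C_j=C_{j-1}^{1/2}(I-v_jv_j')\,C_{j-1}^{1/2},\tag{A.1}$$

where $v_j$ is independent of $y_1,\dots,y_{j-1}$ and has the law of Example 2.1 with parameter $a_j$. Since $|v_j|<1$ almost surely, induction shows that every $C_j$ is positive definite.

Two telescoping products follow from (A.1). First, $1-|v_j|^2=\det C_j/\det C_{j-1}$. So on $\{C_j>0\}$, the conditional density of $y_j$ is a constant times

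$$(\det C_{j-1})^{-1/2}(1-|v_j|^2)^{a_j/2}=\frac{(\det C_j)^{a_j/2}}{(\det C_{j-1})^{a_{j-1}/2}}.$$

Multiplying over $j$ shows that $\Delta$ has density

$$f(x)=\text{const}\cdot\det(I_r-xx')^{a/2}\quad\text{on }\{x:xx'<I_r\},\tag{A.2}$$

and zero elsewhere.

Second, $(I-vv')^{-1}=I+vv'/(1-|v|^2)$. Rotation invariance and (2.1) give

$$E(I-v_jv_j')^{-1}=\Big(1+\frac1{a_j}\Big)I_r=\frac{a_{j-1}}{a_j}\,I_r.$$

Inverting the second identity in (A.1) and using independence, we get

$$EC_j^{-1}=\frac{a_{j-1}}{a_j}\,EC_{j-1}^{-1}=\dots=\frac{a_0}{a_j}\,I_r.\tag{A.3}$$

**Proposition A.1.** *For $n\ge r+s+4$ and $a=n-r-s-1$,*

$$J(\Delta)=rs\,\frac{a(a+r)(a+s)}{(a+1)(a-2)}.\tag{A.4}$$

**Proof.** The density $f$ is symmetric in the columns, so $J(\Delta)=s\,E|\nabla_{y_s}\log f|^2$. Among the conditional densities whose product is $f$, only the last depends on $y_s$. Hence

$$\nabla_{y_s}\log f=C_{s-1}^{-1/2}w,$$

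where $w$ is the score of $v_s$. Since $w$ is independent of $C_{s-1}$, (A.3) and (2.2) give

$$J(\Delta)=s\,E\big[w'C_{s-1}^{-1}w\big]=s\,\frac{a_0}{a_{s-1}}\,J(v_s)=s\cdot\frac{a+s}{a+1}\cdot\frac{ra(a+r)}{a-2}.\qquad\square$$

### A.2: The Two Variation Distance Bounds

**Proof of Theorem 1.2(i).** The set in (A.2) is the open unit ball of the operator norm. The density $f$ is even, is smooth and positive on this ball, and tends to zero at its boundary. Each entry of $\sqrt n\,\Delta$ has second moment one. So Proposition 2.1 applies to $\sqrt n\,\Delta$ with $d=rs$. Substituting (A.4) and using $n=a+r+s+1$,

$$2\,\delta(r,s;n)^2\le\frac{J(\Delta)}n-rs=\frac{rs}{n(a-2)}\left[rs+r+s+3-\frac{(r-1)(s-1)}{a+1}\right].\tag{A.5}$$

Drop the last term and note that $a-2=n-r-s-3$. $\square$

**Proof of Theorem 1.2(ii).** By transposition we may assume $s\le r$. Put $q=r+s+2$ and

$$B_0=2\big[(1-q/n)^{-s/2}-1\big]\le B(r,s;n).$$

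We show that $\delta\le B_0$. If $q/n\ge3/4$, then $B_0\ge2\ge\delta$.

Otherwise $n-q>q/3>1$. Then part (i) applies, and $n-q-1\ge(n-q)(q-3)/q$. Also $rs+r+s+3\le2s(r+2)$ and $r(r+2)\le(q-3)q$. Hence

$$\delta^2\le\frac{s^2(q-3)q}{n(n-q-1)}\le\frac{s^2q^2}{n(n-q)}.$$

With $z=(1-q/n)^{-1/2}$, this says $\delta\le s(z-z^{-1})$. Finally, $z+z^{-1}\ge2$ and Bernoulli's inequality give

$$s(z-z^{-1})\le2s(z-1)\le2(z^s-1)=B_0.\qquad\square$$

**Remark A.1.** The right side of (A.5) is exactly the relative Fisher information of $\sqrt n\,\Delta$. When $s\le r$, $r\to\infty$ and $r=o(n)$, it is asymptotic to $r^2s(s+1)/n^2$. This agrees with Chen, Ma, Xie and Yao (2025), whose definition carries an extra factor $1/4$.
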